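# LIMIT CYCLES OF THE BIPF ALGORITHM BEYOND THE SYMMETRIC 2×2×2 CASE

Claude

*Autonomous unpublished manuscript*

Asci and Piccioni showed that the BIPF algorithm on $2\times2\times2$ tables, with three equal expected marginals admitting no positive joint table, is attracted by a limit cycle in law. We prove that a limit cycle exists on binary tables of every dimension $d\ge3$, for every positive initial table and arbitrary positive $(d-1)$-way expected marginals, even inconsistent ones. The Gamma inputs may be replaced by stationary ergodic inputs with integrable logarithms. We then treat any hierarchical model with positive, pairwise consistent marginals. If a non-negative joint table exists, the algorithm converges in law. If none exists, the smallest entry almost surely decays exponentially. In the latter case we obtain a limit cycle near each relative interior point, with positive marginals, of a facet of the marginal cone. For binary cycle models no such restriction is needed. These results also answer a question of Asci and Piccioni on almost sure convergence.

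*Keywords:* log-linear models, marginal problem, improper Gibbs sampler, monotone stochastic recursions

*AMS Subject Classification:* 60J05, 65C40, 62F15, 62H17

## 1. INTRODUCTION

Bayesian Iterated Proportional Fitting (BIPF), proposed by Gelman et al. [12], simulates a random contingency table by redrawing its marginals one at a time. Let $I$ be a finite set of cells and let $\mathcal P_1,\dots,\mathcal P_k$ be partitions of $I$. In a hierarchical model there is one partition for each maximal term, and its blocks are the cells of the corresponding marginal table. Write $M(B)=\sum_{c\in B}M(c)$. Starting from a positive table $M_0$, step $t=jk+l$, with $1\le l\le k$, is

$$M_t(c)=M_{t-1}(c)\,\frac{V_t(B)}{M_{t-1}(B)},\qquad c\in B\in\mathcal P_l. \tag{1}$$

In the BIPF algorithm the inputs are independent, with

$$V_t(B)\sim\mathrm{Gamma}(n_l(B),1),\qquad n_l(B)>0. \tag{2}$$

We say that there is a *limit cycle in law* if $M_{jk+l}$ converges in law as $j\to\infty$ for every $l$. The cycle is *degenerate* if its $k$ laws coincide.

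The tables $n_l$ are *consistent* if they are the marginals of a real table $n$. For hierarchical models this is the same as pairwise consistency, that is, agreement of any two of them on their common variables (see [2]). They are *solvable* if $n$ can be chosen non-negative. The marginals of non-negative tables form the *marginal cone*.

When $n$ can be chosen positive, (1) is a Gibbs sampler with a proper target and converges in law (Schafer [19], Piccioni [18]). For other consistent marginals the target is improper (Asci and Piccioni [5]). The closest result to ours, and the only limit cycle theorem we know for this situation, is due to Asci and Piccioni [6]. They consider $2\times2\times2$ tables with

$$n_1=n_2=n_3=\begin{pmatrix}a_1&b\\ b&a_2\end{pmatrix},\qquad a_1+a_2-b\le0. \tag{3}$$

They prove that two cells vanish in probability and that there is a limit cycle in law, degenerate exactly when $a_1+a_2=b$. They also compute its laws. They leave open whether the two cells vanish almost surely.

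We extend their convergence theorem in two directions.

*Binary tables.* On $\{0,1\}^d$, with all the $(d-1)$-way marginals updated in turn, there is always a limit cycle in law (Theorem 4.1). Neither symmetry nor consistency is required, so for $d=3$ all twelve parameters are free. The inputs need only be stationary and ergodic, with integrable logarithms.

*Arbitrary hierarchical models*, with inputs (2) and consistent marginals.

- Solvable marginals give convergence to a single explicit law, even when the target is improper (Theorem 5.3).
- Unsolvable marginals force the smallest entry to zero exponentially fast, almost surely (Theorem 5.4).
- Unsolvable marginals close enough to a relative interior point of a facet, itself with positive marginals, give a non-degenerate limit cycle (Theorem 6.2). How close may depend on the log-affine model containing $M_0$.
- For binary cycle models, which underlie Bell-type inequalities in quantum mechanics [3], a limit cycle exists for all consistent marginals (Corollary 6.3).

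Under (3), the two cells vanish almost surely if and only if $a_1+a_2<b$ (Corollary 8.1). We make no claim of a limit cycle for general models far outside the marginal cone. Nor do we compute the laws of non-degenerate cycles.

Several tools are borrowed. For binary tables we use the backward scheme of Loynes [17] and the link between monotonicity and $\ell^1$ contraction of Crandall and Tartar [9]. The use of mean growth rates of empty cells, in Section 4 and Appendix B, comes from stochastic persistence theory (see Benaïm and Schreiber [7]). In Section 5 we treat Gibbs updates as orthogonal projections, as in [11]. The arguments there are modelled on the entropy method for random walks [15] and on Kesten's amenability criterion [16].

Section 2 collects general estimates. Sections 3 and 4 deal with binary tables, and Sections 5 and 6 with general models. Section 7 concerns the deterministic algorithm and Section 8 the consequences for simulation. Two proofs are deferred to the appendices.

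## 2. REDUCTION TO COMPACT SETS

Let $\mathbf T$ be the set of non-negative tables giving positive mass to every block. The steps (1) act continuously on $\mathbf T$ and preserve the set of zero cells. Operations on tables are entrywise, $\langle\cdot,\cdot\rangle$ is the Euclidean product, and $C$ denotes constants.

Let $\mathcal H_l$ be the space of real tables constant on the blocks of $\mathcal P_l$, and put $\mathcal H=\sum_l\mathcal H_l$. We call $\log(V_t(B)/M_{t-1}(B))$ the *log-multiplier* of step $t$. It is an element of $\mathcal H_l$. If $u_t$ is the sum of the first $t$ log-multipliers, then $M_t=M_0e^{u_t}$. The process therefore stays in the log-affine model $\mathbf M=\{M_0e^u:u\in\mathcal H\}$. Its closure in $\mathbf T$ is denoted by $\overline{\mathbf M}$.

Put $X_j=M_{jk}$ and $\omega_j=(V_{jk+1},\dots,V_{jk+k})$. A full sweep has the form

$$X_{j+1}=\Phi_j(X_j),\qquad \Phi_j(M)=Me^{g_j(M)},$$

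where $g_j(M)\in\mathcal H$ is a continuous function of $M\in\mathbf T$ and $\omega_j$. Our standing assumption, implied by (2), is the following.

**(S)** The sequence $(\omega_j)_{j\in\mathbb Z}$ is stationary and ergodic, and all the variables $\log V_t(B)$ are integrable.

Define the compact sets $\mathbf K(A)=\{M\in\mathbf T:|\log M(B)|\le A\text{ for all blocks }B\}$.

**Lemma 2.1.** Let $A_j=C(1+\max|\log V_t(B)|)$, with the maximum over the inputs in $\omega_j$ and $C$ large enough. Then $\Phi_j(\mathbf T)\subset\mathbf K(A_j)$. If the sweep starts in $\mathbf K(A)$, its log-multipliers are bounded by a constant times $A+A_j$.

*Proof.* Suppose that the inputs lie in $[1/\kappa,\kappa]$. After each step all entries are at most $\kappa$, so every multiplier after the first is at least $1/(|I|\kappa^2)$. Each block has mass at least $1/\kappa$ after its own update. This proves the first assertion.

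A step from $\mathbf K(A)$ has log-multiplier bounded by $A+\log\kappa$, and it ends in $\mathbf K(2A+\log\kappa)$. Iterating gives the second assertion. □

Thus the laws of the $X_j$ are tight in $\mathbf T$, and the $g_j(X_j)$ are uniformly integrable. Also $A_j=o(|j|)$ a.s., so exponential rates along full sweeps extend to the intermediate steps.

A *stationary solution* is a $\mathbf T$-valued sequence $W$, possibly on an enlarged probability space, such that $(W_j,\omega_j)$ is stationary and $W_{j+1}=\Phi_j(W_j)$. Its zero set $Z(W)$ does not depend on $j$. By Lemma 2.1 we may define its *exponents*

$$\lambda_c(W)=\mathrm E\,g_0(W_0)(c),\qquad c\in I.$$

**Lemma 2.2.** On the event $\{c\notin Z(W)\}$ we have $\mathrm E[g_0(W_0)(c)\mid Z(W)]=0$.

*Proof.* On this event the ergodic averages of $g_i(W_i)(c)$ equal $j^{-1}\log(W_j(c)/W_0(c))$. This tends to zero in probability, by stationarity. Apply Birkhoff's theorem. □

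For the rest of this section assume (2). For $F\subset I$ let $\Theta_F$ be the affine space $\{\log M|_F:M\in\mathbf M\}$. Let $\mathbf T_F$ consist of the tables in $\mathbf T$ that are positive on $F$ and satisfy $\log M|_F\in\Theta_F$. Let $\mathbf M_F$ consist of those tables of $\mathbf T_F$ that vanish outside $F$. For measures, $\|\cdot\|$ is the total variation norm.

**Lemma 2.3.**

(a) The law of $g_0(M)$ is equivalent to Lebesgue measure on $\mathcal H$, and is continuous in total variation in $M\in\mathbf T$.

(b) For $M\in\mathbf T_F$, the same holds for the law of $\log\Phi_0(M)|_F$ on $\Theta_F$.

(c) If $X_j$ converges in law to a table with support $F$, there is a limit cycle in law, and each $M_{jk+l}|_F$ converges in total variation.

*Proof.* Let $\gamma_a$ be the density of the logarithm of a $\mathrm{Gamma}(a,1)$ variable. The log-multipliers $w_1,\dots,w_k$ have joint density

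$$\prod_l\prod_{B\in\mathcal P_l}\gamma_{n_l(B)}\big(\log (Me^{w_1+\dots+w_l})(B)\big),$$

which is positive and jointly continuous in $M$ and $w$. Scheffé's lemma and the surjectivity of $w\mapsto\sum w_l$ give (a). Restriction to $F$ and continuity of translations in $L^1$ give (b).

In (c), each $M_{jk+l}$ converges in law because $\omega_j$ is independent of $X_j$. The limit lies in $\mathbf T_F$. Now use Skorokhod's representation and apply (b) to the $k$ steps following step $jk+l$. □

**Lemma 2.4.** Suppose that $X_j(c)\to0$ in probability for $c\notin F$, and that $(\log X_j|_F)$ is tight. Then $X_j$ converges in law to a table with support $F$.

*Proof.* The set $\Lambda$ of limit points of the laws of the $X_j$ is a tight family on $\mathbf M_F$. The sweep kernel $P$ is Feller, so every element of $\Lambda$ is the image under $P$ of an element of $\Lambda$.

Suppose that $\nu_0,\nu_0'\in\Lambda$ and $\|\nu_0-\nu_0'\|=2a>0$. Choose $\nu_p,\nu_p'\in\Lambda$ with $\nu_{p+1}P=\nu_p$ and $\nu'_{p+1}P=\nu'_p$. Then $\|\nu_p-\nu_p'\|\ge2a$ for all $p$.

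Take a compact $K\subset\mathbf M_F$ with $\nu(K^c)\le a/2$ for all $\nu\in\Lambda$. The positive and negative parts of $\nu_p-\nu'_p$ both give $K$ mass at least $a/2$. By Lemma 2.3(b) there is $\eta>0$ with $\|P(x,\cdot)-P(y,\cdot)\|\le2-\eta$ for $x,y\in K$. Hence

$$\|\nu_{p-1}-\nu'_{p-1}\|\le\|\nu_p-\nu_p'\|-\eta a/2$$

for every $p\ge1$. This is impossible, since the norms are at most 2. □

## 3. THE STATIONARY DYNAMICS ON BINARY TABLES

In this section and the next we assume only (S). Let $I=\{0,1\}^d$ and $k=d\ge3$. The blocks of $\mathcal P_l$ are the pairs of cells differing in coordinate $l$, which we call *partners* at that step.

Put $\chi(c)=(-1)^{c_1+\dots+c_d}$, and call $c$ *even* or *odd* according to this sign. Partners have opposite parity, so

$$\langle\chi,g_j(M)\rangle=0. \tag{4}$$

In particular the cross product ratio $R(M)=\prod_cM(c)^{\chi(c)}$ is conserved.

Write $M\preceq N$ if $M\le N$ on even cells and $M\ge N$ on odd cells. For positive tables put $\delta(M,N)=\chi\log(M/N)$.

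**Lemma 3.1.** Every step preserves $\preceq$ on $\mathbf T$. For positive $M,N$,

$$\delta(\Phi_jM,\Phi_jN)=Q\,\delta(M,N),$$

where the matrix $Q$ has positive entries and unit column sums. Its entries are bounded away from zero when $\log M$, $\log N$ and the logarithms of the inputs are bounded.

*Proof.* The updated value of a cell increases with that cell and decreases with its partner. This gives monotonicity.

Let $x=\chi\log M$. Take partners $c$ even and $c'$ odd, and put $s=x(c)+x(c')$. The step sends $x(c)$ to $\log V-\log(1+e^{-s})$ and preserves $s$. By the mean value theorem it replaces $(\delta(c),\delta(c'))$ by

$$(p,1-p)\,(\delta(c)+\delta(c')),$$

where $p=1/(1+e^{s^*})$ for an intermediate value $s^*$. The product of the $d$ matrices so obtained is positive, since any cell is reached from any other by changing the coordinates in order. □

We now enclose all trajectories between two stationary solutions. Below, $\varepsilon$ runs through $1,\frac12,\frac13,\dots$, and

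$$Y_p(M)=\Phi_{-1}\circ\dots\circ\Phi_{-p}(M).$$

**Proposition 3.2.** There are sequences $L^\varepsilon_j,U^\varepsilon_j\in\mathbf K(A_{j-1}+2)$, which are functions of the inputs commuting with the shift, with the following properties.

(a) As $\varepsilon\to0$ they converge to stationary solutions $L$ and $U$. These have non-random zero sets and non-positive exponents.

(b) Almost surely, for every $\varepsilon$ and every positive $M_0$,

$$L_j^\varepsilon\preceq X_j\preceq U_j^\varepsilon,\qquad L_0^\varepsilon\preceq Y_p(M_0)\preceq U_0^\varepsilon$$

for all large $j$ and $p$. In particular $L\preceq U$.

*Proof.* We construct $U^\varepsilon$. Exchanging the parities gives $L^\varepsilon$. Define

$$T_\varepsilon M(c)=\begin{cases}\max\{e^\varepsilon M(c),\varepsilon\},&c\text{ even},\\ e^{-\varepsilon}M(c),&c\text{ odd}.\end{cases}$$

This map is increasing for $\preceq$ in both $M$ and $\varepsilon$, and it sends $\mathbf K(A)$ into $\mathbf K(A+2)$. Let $U_j^{\varepsilon,0}$ equal $\varepsilon$ on even cells and $e^{A_{j-1}}$ on odd cells, and set

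$$U_{j+1}^{\varepsilon,p+1}=T_\varepsilon\Phi_j(U_j^{\varepsilon,p}).$$

Since $U_j^{\varepsilon,0}\preceq U_j^{\varepsilon,1}$, the tables $U_j^{\varepsilon,p}$ increase with $p$. They stay in the compact set $\mathbf K(A_{j-1}+2)$. Their limit satisfies $U_{j+1}^\varepsilon=T_\varepsilon\Phi_j(U_j^\varepsilon)$. It decreases as $\varepsilon\downarrow0$ to a stationary solution $U$, whose zero set is non-random by ergodicity.

For even $c$, the variable $\log U_0^\varepsilon(c)$ is integrable and

$$\log U_1^\varepsilon(c)\ge\log U_0^\varepsilon(c)+g_0(U_0^\varepsilon)(c)+\varepsilon.$$

Hence $\mathrm E\,g_0(U_0^\varepsilon)(c)\le-\varepsilon$.

For odd $c$, the variables $\log U_0^{\varepsilon,p}(c)$ are integrable by induction, and they decrease in $p$. By stationarity,

$$\mathrm E\,g_0(U_0^{\varepsilon,p})(c)-\varepsilon=\mathrm E\log U_0^{\varepsilon,p+1}(c)-\mathrm E\log U_0^{\varepsilon,p}(c)\le0.$$

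Dominated convergence, justified by Lemma 2.1, now gives $\lambda_c(U)\le0$ for every cell.

To prove (b), put $\Delta(M,N)=\sum_c\delta(M,N)(c)^+$. This extends continuously to tables $N\in\mathbf T$ with zeros at odd cells, such cells contributing 0. By Lemma 3.1, applying $\Phi_j$ to both arguments does not increase $\Delta$. Applying $T_\varepsilon$ to the second argument lowers every positive term by at least $\varepsilon$, or makes it vanish. Thus

$$\Delta(\Phi_jM,U_{j+1}^\varepsilon)\le(\Delta(M,U_j^\varepsilon)-\varepsilon)^+.$$

Moreover

$$\Delta(M_0,U_{-p}^\varepsilon)\le\Delta(M_0,U_{-p}^{\varepsilon,0})\le C(M_0,\varepsilon)+2^dA_{-p-1}=o(p).$$

So $\Delta$ reaches zero after finitely many sweeps from time 0, and after $o(p)$ sweeps from time $-p$. Finally, $\Delta(M,N)=0$ means $M\preceq N$. □

Ordered stationary solutions are rigid in the following sense.

**Lemma 3.3.** Let $N\preceq W$ be jointly stationary solutions with non-random zero sets, and suppose that $Z=Z(N)\cap Z(W)$ is non-empty. Then

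$$\chi(c)\lambda_c(N)\le\chi(c)\lambda_c(W),\qquad c\in Z.$$

If equality holds for every $c\in Z$, then $N=W$ a.s.

*Proof.* Follow both solutions through the steps of one sweep. A cell $c\in Z$ with partner $c'$ has multipliers $V/N(c')$ and $V/W(c')$. Therefore $\chi(c)(\lambda_c(W)-\lambda_c(N))$ is the expectation of a sum of $d$ terms

$$\chi(c)\log\big(N(c')/W(c')\big)\ge0.$$

This gives the inequality. If equality holds throughout $Z$, then a.s. the two solutions agree, before each step, at the partner of every cell of $Z$.

We claim that agreement at a cell $c$ after a step implies agreement at both $c$ and its partner $c'$ before it. This has just been shown if $c\in Z$ or $c'\in Z$.

Otherwise the common updated value at $c$ is positive, so before the step $N(c')/N(c)=W(c')/W(c)$. This ratio is non-zero because $c'\notin Z$. Hence $W(c)/N(c)=W(c')/N(c')$. One side is at least 1 and the other at most 1, so both equal 1.

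Start from a cell of $Z$ at the end of the sweep and apply the claim $d$ times. This gives $N_0=W_0$. □

## 4. CONVERGENCE FROM POSITIVE BINARY TABLES

We can now prove the main result for binary tables.

**Theorem 4.1.** Consider (1) on $\{0,1\}^d$, $d\ge3$, with the $(d-1)$-way marginals updated in turn and inputs satisfying (S). For every positive $M_0$ there is a limit cycle in law. More precisely, exactly one of the following holds, and which one depends only on the law of the inputs.

(i) For each $r>0$ there is a positive stationary solution $W$ with $R(W_0)=r$, such that $X_j/W_j\to1$ a.s. whenever $R(M_0)=r$.

(ii) There is a stationary solution $W$, with a non-empty non-random zero set, such that for every positive $M_0$, almost surely,

$$Y_p(M_0)\to W_0,\qquad j^{-1}\log X_j(c)\to\lambda_c(W)\le0\quad(c\in I).$$

The limit cycle depends on $M_0$ only through $R(M_0)$ in case (i), and not at all in case (ii). For the BIPF inputs (2), with arbitrary positive parameters, the entries outside the zero set converge jointly in total variation along each subsequence $jd+l$.

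*Proof.* We distinguish two cases, according to the zero sets of $L$ and $U$.

*Suppose that $L$ and $U$ have a common zero.* We claim that $\chi(c)\lambda_c(L)\le\chi(c)\lambda_c(U)$ for every cell.

- For common zeros this is Lemma 3.3.
- Any other even cell is positive in $U$, so $\lambda_c(L)\le0=\lambda_c(U)$ by Lemma 2.2.
- Any other odd cell is positive in $L$, so $\lambda_c(U)\le0=\lambda_c(L)$.

By (4), both sides of the claimed inequality sum to zero over $I$. Equality therefore holds everywhere, and Lemma 3.3 gives $L=U$. Call this solution $W$. Proposition 3.2(b) yields $Y_p(M_0)\to W_0$.

For the growth rates, let $e_j^\varepsilon$ be the supremum of $|g_j(N)-g_j(W_j)|$ over the tables $N\in\mathbf K(A_{j-1}+2)$ with $L_j^\varepsilon\preceq N\preceq U_j^\varepsilon$. This sequence is stationary and ergodic, and $\mathrm E\,e_0^\varepsilon\to0$ by dominated convergence. For large $j$ it bounds $|g_j(X_j)-g_j(W_j)|$. The ergodic theorem, followed by $\varepsilon\to0$, proves (ii).

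*Suppose that $L$ and $U$ have no common zero.* An odd zero of $L$ would be a zero of $U$, so $L$ has none. Its exponents thus vanish on odd cells and are non-positive on even cells. By (4), they all vanish.

Fix $M_0$ with $R(M_0)=r$, and put $X_j=M_0$ for $j<0$. Shift the sequence $(\omega_j,(L_j^\varepsilon)_\varepsilon,X_j)_{j\in\mathbb Z}$ by an independent time, uniform on $\{1,\dots,N\}$. The resulting laws are tight by Lemma 2.1.

Take a limit point as $N\to\infty$. It leaves the joint law of the inputs and the $L^\varepsilon$ unchanged, and its last component is a stationary solution $W$. Proposition 3.2(b) gives $L\preceq W$. Also

$$\prod_{c\text{ even}}W_0(c)=r\prod_{c\text{ odd}}W_0(c). \tag{5}$$

Since $\log X_{N+1}(c)\le A_N$, uniform integrability gives, along the chosen subsequence,

$$\mathrm E\sum_{c\text{ even}}g_0(W_0)(c)=\lim\frac1N\,\mathrm E\sum_{c\text{ even}}\log\frac{X_{N+1}(c)}{X_1(c)}\le0. \tag{6}$$

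Condition on an event $\{Z(W)=Z\}$ of positive probability. This event is shift invariant, so by ergodicity the law of the inputs is unchanged.

If $Z$ is empty, the conditional mean of the sum on the left of (6) is zero, by Lemma 2.2.

If $Z$ is non-empty, it contains cells of both parities, by (5). Then $W\ne L$, and the common zeros of $L$ and $W$ are exactly the even cells of $Z$. By Lemma 3.3 the conditional exponents of $W$ at these cells have a strictly positive sum. Those at the other even cells vanish. So the conditional mean is strictly positive.

Comparison with (6) shows that $W$ is positive a.s.

Now let $M_0$ be any positive table with $R(M_0)=r$, and put $\delta_j=\delta(X_j,W_j)$. The entries of $\delta_j$ sum to zero, and $\|\delta_j\|_1$ is non-increasing by Lemma 3.1.

By Poincaré recurrence, the logarithms of $W_j$ and $\omega_j$ a.s. return infinitely often to some bounded set. At those times $\log X_j$ is bounded too, so the entries of $Q$ exceed some $q>0$. Subtracting $q$ from every entry does not change $Q\delta_j$. Hence

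$$\|\delta_{j+1}\|_1\le(1-2^dq)\|\delta_j\|_1$$

at those times, and $\delta_j\to0$. This proves (i).

In both cases $(X_j,\omega_j)$ converges in law to $(W_0,\omega_0)$. In case (ii) this is because $(X_p,\omega_p)$ has the law of $(Y_p(M_0),\omega_0)$. The intermediate steps are continuous functions of this pair, which gives the limit cycle. The cases exclude each other because the supports of their limits differ. The last assertion is Lemma 2.3(c). □

For $d=3$ and the parameters (3), this contains the convergence statements of Theorems 4.2 and 4.3 in [6].

## 5. GENERAL HIERARCHICAL MODELS

In this section and the next the partitions are arbitrary, the inputs are given by (2), and the marginals are those of a real table $n$. For $h\in\mathcal H$, the number $\langle n,h\rangle$ does not depend on the choice of $n$.

We first record the Gibbs structure known from [5, 18], allowing zeros in the initial table.

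**Lemma 5.1.** Let $M_0\in\mathbf T$, and define on $\mathcal H$ the measure

$$\pi(\mathrm du)=\exp\Big(\langle n,u\rangle-\sum_cM_0(c)e^{u(c)}\Big)\mathrm du.$$

The kernel $P_l$ of the $l$-th update of $u_t$ resamples $u$ from the conditional law of $\pi$ on $u+\mathcal H_l$. In particular, $P_l$ is the orthogonal projection of $L^2(\pi)$ onto the functions constant on these cosets.

*Proof.* Use $y(B)=\log(M_0e^u)(B)$, for $B\in\mathcal P_l$, as coordinates on a coset. They are translates of the linear coordinates. The density of $\pi$ is then proportional to $\prod_B\exp(n_l(B)y(B)-e^{y(B)})$. □

**Lemma 5.2.** Let $M_0$ be positive, and let $m,m'$ be non-negative tables with the same marginals. If the support of $M\in\overline{\mathbf M}$ contains that of $m'$, it contains that of $m$.

*Proof.* Approximate $M$ by $M^i\in\mathbf M$. The quantity $\langle m-m',\log M^i\rangle$ is constant and $\langle m',\log M^i\rangle$ is bounded. So $\langle m,\log M^i\rangle$ is bounded. Since $\log M^i$ is bounded above, it is bounded on the support of $m$. □

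**Theorem 5.3.** Let $M_0$ be positive and the marginals solvable. Choose $n\ge0$ with the largest possible support $F$. Then $M_t$ converges in law, as $t\to\infty$, to the law $\pi_F$ on $\mathbf M_F$ under which $\theta=\log M|_F$ has density proportional to

$$\prod_{c\in F}\exp\big(n(c)\theta(c)-e^{\theta(c)}\big),\qquad\theta\in\Theta_F.$$

The restrictions to $F$ converge in total variation.

*Proof.* Let $\mu_t$ be the law of $u_t$ and put $\alpha_t=\|\mu_t-\mu_{t-1}\|$. We first show that $\alpha_t\to0$.

The law $\mu_k$ is absolutely continuous, and Markov kernels contract total variation. So it suffices to treat an initial law with a bounded, compactly supported $\pi$-density. Let $f_t=\mathrm d\mu_t/\mathrm d\pi$ and $H_t=\int f_t\log f_t\,\mathrm d\pi$. Then $H_t\le\log\sup f_0$.

Since $n\ge0$, the Lebesgue density of $\pi$ is bounded. By Lemma 2.1, $\mathrm E|u_t|\le C(1+t)$. Jensen's inequality therefore gives

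$$H_t\ge-\frac{\mathrm E|u_t|}{1+t}-\log\int e^{-|u|/(1+t)}\,\pi(\mathrm du)\ge-C\log(2+t).$$

By Lemma 5.1, $H_{t-1}-H_t$ is the relative entropy of $\mu_{t-1}$ with respect to $\mu_t$. Pinsker's inequality yields

$$\sum_{s\le t}\alpha_s^2\le C\log(2+t). \tag{7}$$

The sequence $\beta_t=\|\mu_{t+k}-\mu_t\|$ is non-increasing, and $\beta_t\le\alpha_{t+1}+\dots+\alpha_{t+k}$. Hence (7) gives $t\beta_t^2\le C\log(2+t)$. Also $|\alpha_{s+k}-\alpha_s|\le2\beta_{t-1}$ for $s\ge t$. With $w=\lceil t^{1/3}\rceil$ we obtain

$$\alpha_t\le\min_{0\le i<w}\alpha_{t+ik}+2w\beta_{t-1}\le C\sqrt{\frac{\log t}{w}}+Cw\sqrt{\frac{\log t}{t}}\longrightarrow0.$$

Every limit point $\nu$ of the laws of the $M_t$ is thus invariant under each of the $k$ updates. It is carried by $\overline{\mathbf M}$.

Condition $\nu$ on a support $G$ of positive probability. The conditional law is still invariant under each update, so all its marginal tables have the laws (2). Its mean is a non-negative table with support $G$ and marginals $n_l$. Maximality gives $G\subset F$, and Lemma 5.2 gives $F\subset G$.

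Thus $\nu$ is carried by $\mathbf M_F$. There the sweep kernel has a positive density, by Lemma 2.3(b), and so has at most one invariant probability. The density defining $\pi_F$ is integrable because $n>0$ on $F$, and it is invariant by Lemma 5.1 applied to the cell set $F$. Hence $\nu=\pi_F$. Lemma 2.3(c) gives convergence in total variation. □

Conversely, a degenerate limit cycle forces solvability, since the mean of its common law has all the marginals $n_l$. Without solvability the process approaches the boundary at exponential speed.

**Theorem 5.4.** Let $M_0\in\mathbf T$. Suppose that the marginals are consistent, but are not those of any non-negative table supported within the support of $M_0$. Then

$$\liminf_{j\to\infty}j^{-1}\langle n,u_{jk}\rangle>0\quad\text{a.s.} \tag{8}$$

In particular, if $M_0$ is positive and the marginals are consistent and unsolvable, then $\limsup_t t^{-1}\log\min_cM_t(c)<0$ a.s.

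*Proof.* We claim that $P=P_1\cdots P_k$ has norm $\rho<1$ on $L^2(\pi)$. Otherwise there are unit vectors $f_i$ with $\|Pf_i\|_2\to1$. Pythagoras' theorem, applied successively to the projections, gives $\|f_i-P_lf_i\|_2\to0$ for every $l$. Hence $f_i^2-(P_lf_i)^2\to0$ in $L^1(\pi)$.

Under the normalized measure $(P_lf_i)^2\pi$, the $l$-th marginal of $M_0e^u$ has exactly the law (2). Under $f_i^2\pi$, therefore, each marginal converges in law to (2), and the laws of the tables are tight. The mean of a limit point is a non-negative table with marginals $n_l$, supported within the support of $M_0$. This contradiction proves the claim.

Choose $\eta>0$ with $\rho e^{\eta/2}<1$, and put

$$S_j=\{u\in\mathcal H:|u|\le j^2,\ \langle n,u\rangle\le\eta j\}.$$

Then $\pi(S_j)\le Cj^{2\dim\mathcal H}e^{\eta j}$. Start $u$ from an everywhere positive probability density $f\in L^2(\pi)$. We get

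$$\mathrm P(u_{jk}\in S_j)\le\|f\|_2\,\rho^j\,\pi(S_j)^{1/2},$$

which is summable. By Lemma 2.1 and the law of large numbers, $|u_{jk}|=O(j)$ a.s. The Borel–Cantelli lemma gives (8) for almost every starting point. By Lemma 2.3(a) it then holds for the starting point $u_0=0$.

If $M_0$ is positive, then $\max_cu_{jk}(c)\le A_{j-1}+C=o(j)$. So (8) forces $\min_cu_{jk}(c)$ to decrease at least linearly. □

Let $h_1,\dots,h_p$ generate the extreme rays of the cone $\{h\in\mathcal H:h\ge0\}$. By Farkas' lemma, the marginals are solvable if and only if

$$\langle n,h_r\rangle\ge0,\qquad r=1,\dots,p. \tag{9}$$

These are the facet inequalities of the marginal cone. Call $n$ *critical for $h_1$* if the first is an equality and all the others are strict.

Critical marginals lie in the relative interior of a facet. They are therefore the marginals of a non-negative table whose support is exactly $F=\{c:h_1(c)=0\}$. By extremality, the only elements of $\mathcal H$ vanishing on $F$ are the multiples of $h_1$.

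In this case the convergence to zero in Theorem 5.3 is not almost sure.

**Proposition 5.5.** If $M_0$ is positive and $n$ is critical for $h_1$, then $X_j$ a.s. visits every non-empty open subset of $\mathbf M$ infinitely often.

*Proof.* See Appendix A. □

## 6. LIMIT CYCLES BEYOND A FACET

Throughout this section $M_0$ is positive. To apply Lemma 2.4 we must keep the surviving cells away from zero.

**Proposition 6.1.** Let $m\ge0$ have positive marginals and support $F$. There is a neighbourhood of $m$, depending on $\mathbf M$, such that for every real table $n$ in it and every $M_0\in\mathbf M$ the sequence $(\log X_j|_F)$ is tight.

*Proof.* See Appendix B. □

**Theorem 6.2.** Suppose that the marginals are consistent and violate exactly one of the inequalities (9), say $\langle n,h_1\rangle<0$. Put $F=\{c:h_1(c)=0\}$. Then

$$\limsup_{t\to\infty}t^{-1}\log M_t(c)<0\quad\text{a.s.},\qquad c\notin F. \tag{10}$$

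Assume in addition one of the following.

(a) Every cell of $F$ is the only cell of $F$ in some block.

(b) The table $n$ lies in a sufficiently small neighbourhood, depending on $\mathbf M$, of a table $m\geq0$ that has positive marginals, has support $F$ and is critical for $h_1$.

Then there is a non-degenerate limit cycle in law, carried by tables with support $F$. Each $M_{jk+l}|_F$ converges in total variation.

Note that every unsolvable $n$ close enough to such an $m$ violates only the first inequality.

*Proof.* Put $b_j=\max_cu_{jk}(c)^+$, so that $b_j=o(j)$ a.s. The table $b_j\mathbf 1-u_{jk}$ is non-negative and belongs to $\mathcal H$. It can thus be written as $\sum_r\tau_{j,r}h_r$ with $\tau_{j,r}\ge0$. Pairing with $n$ gives

$$\tau_{j,1}\,|\langle n,h_1\rangle|\ge\langle n,u_{jk}\rangle-b_j\,n(I).$$

By (8), $\liminf_j\tau_{j,1}/j>0$. Since $u_{jk}(c)\le b_j-\tau_{j,1}h_1(c)$, we obtain (10).

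Under (a), take $c\in F$ and a block $B$ with $B\cap F=\{c\}$. Then $X_j(B)-X_j(c)\to0$ by (10), while $\log X_j(B)$ is tight by Lemma 2.1. Hence $\log X_j|_F$ is tight. Under (b), this tightness is Proposition 6.1.

Lemmas 2.4 and 2.3(c) give the limit cycle. It is non-degenerate because the marginals are unsolvable. □

The *binary cycle model* has cells $y\in\{-1,1\}^d$, $d\ge3$, and maximal terms $\{i,i+1\}$ modulo $d$.

**Corollary 6.3.** In a binary cycle model, with any fixed order of the updates, the BIPF algorithm has a limit cycle in law for all positive, pairwise consistent marginals and every positive initial table. The cycle is degenerate if and only if the marginals are solvable.

*Proof.* By Araújo et al. [3, Theorem 1], the facet inequalities other than positivity of the marginals are $\langle n,h_s\rangle\ge0$, where

$$h_s(y)=\#\{i:y_iy_{i+1}\ne s_i\}-1,\qquad s\in\{-1,1\}^d,\quad\prod_is_i=-1.$$

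Distinct $s,s'$ differ in at least two places. So $h_s+h_{s'}$ is a non-negative combination of block indicators and the constant 1, and at most one inequality can be violated.

If none is violated, apply Theorem 5.3. Suppose that the one for $s$ is violated. A zero $y$ of $h_s$ has exactly one index $i$ with $y_iy_{i+1}\ne s_i$, and it is determined among these zeros by $(y_i,y_{i+1})$. Thus Theorem 6.2(a) applies. □

## 7. COMPARISON WITH THE IPF

Replacing the inputs by their means turns (1) into the classical IPF algorithm. For solvable marginals it converges, by Csiszár's theorem [10], of which Theorem 5.3 is the stochastic counterpart.

For unsolvable marginals its tendency to cycle is discussed by Vomlel [20]. With two marginals, convergence of the even and odd subsequences was proved by Gietl and Reffel [13]; see also Aas [1] and Brossard and Leuridan [8]. With three marginals, Asci and Piccioni [4] and [6, Theorem 5.1] treated the family (3).

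Constant inputs satisfy (S), so Theorem 4.1 has the following consequence.

**Corollary 7.1.** On $\{0,1\}^d$, $d\ge3$, run the IPF algorithm from a positive table, with arbitrary positive targets for the $(d-1)$-way marginals. Then $M_{jd+l}$ converges as $j\to\infty$ for every $l$.

## 8. PRACTICAL IMPLICATIONS

Hobert and Casella [14] showed that an improper target can be hard to detect from the output of a Gibbs sampler. For the BIPF algorithm with consistent marginals, our results separate two situations.

If the marginals are unsolvable, almost every run eventually reveals it, because the smallest entry decays exponentially. If they are critical, almost every run keeps returning to the interior, although some cells vanish in probability. This answers the question in [6, Section 6].

**Corollary 8.1.** Under (3), from any positive initial table, $M_t(0,0,0)$ and $M_t(1,1,1)$ tend to zero almost surely and exponentially fast if $a_1+a_2<b$. If $a_1+a_2=b$, then almost surely neither tends to zero. The same holds for the conditional proportions $X_1^{(m)}$ and $X_4^{(m)}$ of [6].

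*Proof.* This is the binary cycle model with $d=3$. Up to a factor, the $h_s$ are the indicators of the four pairs of opposite cells. Their products with $n$ are $a_1+a_2-b$ for the pair $\{(0,0,0),(1,1,1)\}$, and $b$ for the other three. Apply (10) and Proposition 5.5.

The conditional proportions are the two cells divided by block masses, whose logarithms are $o(t)$ by Lemma 2.1. They are also bounded away from zero on compact subsets of $\mathbf M$. □

## A. PROOF OF PROPOSITION 5.5

We adapt the classical Dirichlet form test for recurrence. Write $(\cdot,\cdot)$ for the product in $L^2(\pi)$, and put

$$P=P_1\cdots P_k,\qquad\mathcal E(\varphi)=\sum_l\|\varphi-P_l\varphi\|_2^2.$$

Take $n\ge0$ with support $F=\{h_1=0\}$.

*Step 1.* Let $\varphi_R(u)=\min\{1,(2-|u|/R)^+\}$ for $R\ge1$. By reversibility of $P_l$,

$$\|\varphi_R-P_l\varphi_R\|_2^2\le R^{-2}\int_{|u|\le2R}\pi(\mathrm du)\int P_l(u,\mathrm du')\,|u'-u|^2.$$

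Put $M=M_0e^u$, and let $u_F$ be the restriction of $u$ to $F$. Every block meets $F$, so the inner integral is at most $C(1+|u_F|^2+M(I))$. Multiplied by the density of $\pi$, this is at most $Ce^{-\eta|u_F|}$ for some $\eta>0$, because $n>0$ on $F$. The map $u\mapsto u_F$ has a one-dimensional kernel on $\mathcal H$. The outer integral is therefore $O(R)$, and $\mathcal E(\varphi_R)\to0$.

*Step 2.* For $f\in L^2(\pi)$ put $f_k=f$ and $f_{l-1}=P_lf_l$. Then

$$\sum_l\|f_l-f_{l-1}\|_2^2=\|f\|_2^2-\|Pf\|_2^2\le2(f,f-Pf).$$

Consequently

$$(\varphi,f-Pf)=\sum_l(\varphi-P_l\varphi,f_l-f_{l-1})\le\sqrt{2\,\mathcal E(\varphi)\,(f,f-Pf)}.$$

Let $K$ be a closed ball in $\mathcal H$. For $0<z<1$ take $f=\sum_{i\ge0}z^iP^i1_K$, so that $1_K=(1-z)f+z(f-Pf)$. Put

$$G_z=(1_K,f)=(1-z)\|f\|_2^2+z(f,f-Pf).$$

If $R$ is so large that $\varphi_R=1$ on $K$, then

$$\pi(K)=(\varphi_R,1_K)\le\sqrt{G_z}\,\Big(\sqrt{1-z}\,\|\varphi_R\|_2+\sqrt{2\,\mathcal E(\varphi_R)}\Big).$$

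If $G_z$ were bounded, letting $z\uparrow1$ and then $R\to\infty$ would give $\pi(K)=0$. Hence the expected number of visits to $K$ is unbounded over starting points in $K$.

*Step 3.* Let $q(u)$ be the probability of never being in $K$ after a positive number of sweeps from $u$. Then $q=P(1_{K^c}q)$. By Lemma 2.3(a), $q$ is continuous, and it is either identically zero or everywhere positive.

In the second case $\min_Kq>0$, which would bound the expected number of visits uniformly. So $q\equiv0$, and $K$ is visited infinitely often a.s. Apply this to a countable family of balls whose interiors form a base of $\mathcal H$. □

## B. PROOF OF PROPOSITION 6.1

Define

$$\phi(M)=\min\{1,\min_{c\in F}M(c)\},\qquad\zeta_j=\langle m,g_j(X_j)\rangle+\phi(X_j).$$

For $n$ near $m$ the variables $A_j$ have a uniformly bounded exponential moment. By Lemma 2.1, $|\zeta_j|\le C(A_{j-1}+A_j)$ for $j\ge1$, whatever the initial table in $\mathbf T$.

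*Step 1. If $n=m$, then $\mathrm E\,\zeta_0>0$ under every invariant probability of the sweep kernel on $\overline{\mathbf M}$.*

Condition on the zero set. If it is disjoint from $F$, the first term of $\zeta_0$ has mean zero by Lemma 2.2, and the second is positive.

If it meets $F$, Lemma 5.2 shows that no non-negative table with the marginals of $m$ is supported within the support of $X_0$. Theorem 5.4 and Birkhoff's theorem then show that the first term has positive mean.

*Step 2. There is $N$ such that*

$$\mathrm E(\zeta_1+\dots+\zeta_N)\ge1 \tag{11}$$

*for all $n$ with $|n-m|\le1/N$ and all initial tables in $\overline{\mathbf M}$. We take $N$ large enough that all these $n$ have positive marginals.*

Otherwise choose, for each large $N$, parameters and an initial table violating (11). Average the laws of $(X_j,\omega_j)$ over $1\le j\le N$. These averages are tight by Lemma 2.1.

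Any limit point is the product of a law $\nu$ on $\overline{\mathbf M}$ and the input law with parameters $m$. By continuity of the sweep, $\nu$ is invariant for these parameters. Uniform integrability gives $\mathrm E_\nu\,\zeta_0\le0$, contradicting Step 1.

*Step 3.* Fix such $N$ and $n$. Put $S_i=\zeta_{i+1}+\dots+\zeta_{i+N}$ and $\mathcal F_i=\sigma(\omega_j:j<i)$. By (11), $\mathrm E[S_i\mid\mathcal F_i]\ge1$.

Moreover $|S_i|\le C(A_i+\dots+A_{i+N})$. This bound is independent of $\mathcal F_i$ and has an exponential moment. A second order expansion therefore gives, for small $\varepsilon>0$,

$$\mathrm E[e^{-3\varepsilon S_i}\mid\mathcal F_i]\le e^{-\varepsilon}.$$

The variable $S_i$ is $\mathcal F_{i+2N}$-measurable. Split $\zeta_a+\dots+\zeta_{b-1}$ into consecutive groups of $N$ terms and a remainder. Apply Hölder's inequality to the odd groups, the even groups and the remainder, and condition successively within each of the first two families. For some $\gamma>0$ we obtain

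$$\mathrm E\exp\Big(-\varepsilon\sum_{j=a}^{b-1}\zeta_j\Big)\le Ce^{-\gamma(b-a)},\qquad1\le a\le b.$$

Put $\eta=\min\{1,\gamma/(2\varepsilon)\}$ and

$$D_b=\max_{1\le a\le b}\sum_{j=a}^{b-1}(\eta-\zeta_j).$$

Summing the last estimate over $a$ gives $\sup_b\mathrm E\,e^{\varepsilon D_b}<\infty$.

*Step 4.* Let $M_0\in\mathbf M$ and $\Psi_j=-\langle m,\log X_j\rangle$, so that $\Psi_{j+1}-\Psi_j=\phi(X_j)-\zeta_j$. Let $a$ be the last index in $[1,b]$ with $\phi(X_a)\ge\eta$, or $a=1$ if there is none. Summing from $a$ to $b-1$ gives

$$\Psi_b\le\max\{\Psi_1,\ m(I)\log(1/\eta)\}+1+D_b.$$

Hence $(\Psi_b^+)$ is tight. Since $\log X_b\le A_{b-1}$ and $m>0$ on $F$, the sequence $(\log X_b|_F)$ is tight as well. □
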